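# Using Connectivity Thresholds to Estimate Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the edges of a weighted $n$-vertex graph arrive at random times. Karger showed that $\tilde O(n^\epsilon)$ samples of the time at which the graph becomes connected determine its minimum cut value within a factor of $\sqrt{1+2/\epsilon}$. We ask how well any estimator can do with these samples, in the worst case over weighted graphs, for fixed $\epsilon$ and large $n$. We show that Karger's factor is optimal if and only if $\epsilon\le 2$. For $\epsilon>4$, the optimal factor lies between $\sec(\pi/(\epsilon+2))$ and $\sec(\pi/\epsilon)$. Thus, for fixed $\delta$, a $(1+\delta)$-approximation takes $n^{\pi/\sqrt{2\delta}+O(1)}$ samples, where the earlier method takes $n^{1/\delta+O(1)}$. Our lower bounds hold even if each sample also reveals when the graph becomes $2,3,\dots,k$-edge-connected, provided $k=o(\log n)$. With $k=\Omega(\log n)$, Karger's factor can be improved for every $\epsilon$.

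## 1 Introduction

**1.1 Connectivity Thresholds.** Let $G$ be a connected undirected graph with at most $n$ vertices, positive edge weights, and minimum cut value $c$. In a *trial*, copies of each edge arrive according to an independent Poisson process whose rate is the edge's weight. The *threshold* $\tau_j$ is the first time at which the arrived copies form a $j$-edge-connected spanning multigraph.

The first threshold is the basis of Karger's parametric sparsification [Kar94]. He gives each edge of an unweighted graph a uniform label from $[0,1]$ and records the smallest label in a maximum spanning tree. This label is distributed as $e^{-\tau_1}$. From $\tilde O(n^\epsilon)$ such numbers, he estimates $c$ within a factor of $\sqrt{1+2/\epsilon}$. (The notation $\tilde O$ hides powers of $\log n$.) He also conjectures that higher thresholds are more informative.

His estimator uses a single order statistic of the samples. We ask how much the samples actually reveal about $c$.

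DEFINITION 1.1. *The ratio $\rho_k(\epsilon)$ is the infimum of the factors $\rho$ with the following property. For all large $n$, some estimator, given only $n$ and the values $(\tau_1,\dots,\tau_k)$ from $\tilde O(n^\epsilon)$ independent trials, returns a number in $[c/\rho,\rho c]$ with probability at least $2/3$ on every graph $G$ as above.*

Here $\epsilon>0$ is a constant, while $k\ge1$ may depend on $n$.

**1.2 New Results.** For every $k=o(\log n)$, and in particular for $k=1$, we prove

$$
\begin{aligned}
&\rho_k(\epsilon)=\sqrt{1+2/\epsilon} &&\text{for } \epsilon\le2,\\
&\sec\frac{\pi}{\epsilon+2}\le\rho_k(\epsilon)<\sqrt{1+2/\epsilon} &&\text{for } \epsilon>2,\\
&\rho_k(\epsilon)\le\sec\frac\pi\epsilon &&\text{for } \epsilon>4.
\end{aligned}
$$

The upper bounds use only $\tau_1$. So one order statistic gives the best ratio up to $n^2$ trials, and no further. For large $\epsilon$, the optimal ratio is $1+\pi^2/(2\epsilon^2)+O(\epsilon^{-3})$, compared with the earlier $1+1/\epsilon+O(\epsilon^{-2})$.

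We also show that $\rho_k(\epsilon)<\sqrt{1+2/\epsilon}$ for every $\epsilon$ when $k=\Omega(\log n)$. Karger works with $\epsilon<1$. In that range his conjecture, read as a claim about the worst-case ratio, is therefore false for $k=o(\log n)$ and true for $k=\Omega(\log n)$.

The lower bounds use weighted graphs. They also hold for unweighted multigraphs in which each edge arrives once, at a rate-one exponential time. Indeed, replace weight $w$ by $\lceil hw\rceil$ parallel edges and rescale time. As $h\to\infty$, the first $k$ arrivals in each bundle converge in total variation to those of a Poisson process. We make no such claim for simple unweighted graphs.

**1.3 Related Work.** When the graph itself is available, its minimum cut can be found in near-linear time [Kar00, HLRW24]. Our results concern information rather than running time. Minimum cuts of hidden graphs have been studied with cut queries [RSW18] and local queries [BGMP20], and the connectivity of random subgraphs has been used in distributed approximation [GK13]. For estimation from thresholds alone, we know of no earlier lower bound and no improvement on [Kar94].

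Section 2 uses standard ideas from network reliability. Lemma 2.1 goes back to Lomonosov and Polesskii [LP72] and Karger [Kar99]. Lemma 2.2 is a variant of Karger's comparisons between the failure probability and the expected number of failed cuts [Kar20]. Aldous [Ald16] studies concentration in the Poisson multigraph process.

Our estimator improves on Karger's much as the Lanczos method improves on the power method [KW92]. Complex analysis was used to study linear estimators in population recovery [MS13, PSW17], and Chebyshev approximation was paired with moment matching in support estimation [WY19]. We follow that general approach. Here, however, the distribution is a signed mixture with exponentially many terms, and the matching distributions in the lower bound must come from actual graphs.

## 2 The Disconnection Probability

Write $L=\ln n$. Let $K(t)$ be the number of components at time $t$, and let $u(t)=\Pr[\tau_1>t]$.

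LEMMA 2.1. *For $j\ge2$, $\Pr[K(t)\ge j]\le\binom nj e^{-jct/2}$. Moreover, $e^{-ct}\le u(t)\le n^2e^{-ct}$.*

*Proof.* While there are $l\ge2$ components, the edges between them have total weight at least $lc/2$, so a merger occurs at rate at least $lc/2$. Compare this with $n$ independent exponential clocks of rate $c/2$. While $l$ clocks are running, one stops at rate exactly $lc/2$. Hence $\Pr[K(t)\ge j]$ is at most the probability that some $j$ clocks are running at time $t$. The lower bound on $u$ is the probability that no edge of a fixed minimum cut has arrived. ∎

We also need an exact formula. For a vertex partition $P$, let $w(P)$ be the total weight of edges between its parts. Möbius inversion on the partition lattice gives

$$u(t)=\sum_{|P|\ge2}(-1)^{|P|}(|P|-1)!\,e^{-tw(P)}.\tag{1}$$

Since $w(P)\ge|P|c/2$, every term with $w(P)<3c/2$ comes from a cut and is positive. Let $V(t)\ge u(t)$ be the sum of the absolute values of the terms. At late times there is little cancellation.

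LEMMA 2.2. *For fixed $\gamma>0$, $V(t)=O(u(t))$ whenever $ct\ge(2+\gamma)L$.*

*Proof.* The quantity $e^{-tw(P)}$ is the probability that every part of $P$ is a union of components. A set of $l$ components has at most $2^l\,l!$ ordered partitions. So for any $J\ge2$, Lemma 2.1 gives

$$V(t)\le2^JJ!\,u(t)+\sum_{l>J}(2ne^{-ct/2})^l .$$

The sum is at most $4n^2e^{-ct}\sum_{l>J}(2n^{-\gamma/2})^{l-2}$. For a large constant $J$ this is $O(e^{-ct})=O(u(t))$. ∎

It is convenient to work with a decision problem. For $r<1$, an *$r$-test* accepts if $c\ge1$ and rejects if $c\le r$, each with probability at least $2/3$.

LEMMA 2.3. *If there is an $r$-test using $\tilde O(n^\epsilon)$ trials, then $\rho_k(\epsilon)\le r^{-1/2}$. Otherwise, $\rho_k(\epsilon)\ge r^{-1/2}$.*

*Proof.* An estimator with ratio below $r^{-1/2}$ gives a test: compare its output with $\sqrt r$.

Conversely, suppose we have a test. By Lemma 2.1, one trial places $c$ in $[1/(n\tau_1),3L/\tau_1]$ with probability $1-O(1/n)$. Cover this range by a geometric progression of $O(L)$ scales with ratio $1+\gamma$. At each scale $s$, run the test $O(L)$ times on fresh thresholds multiplied by $s$, and take the majority. With high probability, the largest accepted scale satisfies $rs<c<(1+\gamma)s$. Return the geometric mean of these bounds. The constant $\gamma>0$ is arbitrary. ∎

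Karger's bound follows at once. If $r<\epsilon/(2+\epsilon)$, choose $x$ between $2+\epsilon$ and $\epsilon/r$, and reject when any of $n^\epsilon$ trials has $\tau_1>xL$. Thus $\rho_k(\epsilon)\le\sqrt{1+2/\epsilon}$.

## 3 A Better Estimator

The test just described waits until one cut of value $r$ outweighs $n^2$ cuts of value $1$. This happens so late that few trials last long enough. We will instead combine earlier values of $u$, with both signs, so that the large cuts nearly cancel.

**3.1 Filtering the Samples.** Fix $\epsilon>2$ and put $c_0=\epsilon/(2+\epsilon)>1/2$. Choose constants $x,r_0,r,b$ with

$$2/c_0<x<2+\epsilon,\qquad 1/2<r_0<c_0,\qquad r<b\le1,\qquad b<3c_0/2.$$

Set

$$t_0=xL,\qquad t_1=(2+\epsilon)L,\qquad\Delta=t_1-t_0,\qquad U=n^2e^{-t_0}.$$

Note that $Ue^{-\Delta}=n^{-\epsilon}$.

DEFINITION 3.1. *A filter is a function $\psi$, depending on $n$, that is bounded and analytic on $\operatorname{Re}\alpha\ge1/2$, is real for real $\alpha$, and satisfies:*

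1. *$|\psi(\alpha)|\le e^{\Delta/2}$ when $\operatorname{Re}\alpha=1/2$;*
2. *$\psi\ge0$ on $[1/2,b]$, and $|\psi(\alpha)|\le1+e^{\Delta(1-\alpha)}$ for real $\alpha\ge b$;*
3. *$e^{-\alpha t_0}\psi(\alpha)\ge n^{\Omega(1)}U$, uniformly for $r_0\le\alpha\le r$.*

Given a filter, define the real function

$$g(s)=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=1/2}\frac{\psi(\alpha)}{\alpha^2}e^{\alpha s}\,d\alpha .$$

Condition 1 and Cauchy's formula give

$$|g(s)|\le e^{(\Delta+s)/2},\qquad\int_0^\infty g(s)e^{-\alpha s}\,ds=\frac{\psi(\alpha)}{\alpha^2}\quad(\alpha>1/2).\tag{2}$$

The resulting test is shown in Figure 1.

> 1. Perform $N=\lceil n^\epsilon L^2\rceil$ trials. Let $\hat u(t)$ be the fraction with $\tau_1>t$.
> 2. Reject if $\hat u(t_i)>2n^2e^{-t_i}$ for $i=0$ or $i=1$.
> 3. Compute $X=\int_0^\infty g(s)\hat u(t_0+s)\,ds$. Accept if and only if $X\le UL$.
>
> **Figure 1:** The Filter Test

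LEMMA 3.1. *If $\psi$ is a filter, then Figure 1 is an $r$-test for all large $n$.*

*Proof.* Call a graph *tame* if $u(t_i)\le4n^2e^{-t_i}$ for $i=0,1$. By the Chernoff bound, Step 2 rejects any other graph with probability $1-o(1)$. A graph with $c\ge1$ is tame and passes Step 2 with probability $1-o(1)$. It remains to analyze $X$ on tame graphs.

For a tame graph, $e^{-ct_1}\le4n^{-\epsilon}$, so $c\ge c_0-o(1)$. In particular, $c>r_0$ and $3c/2>b$. Lemma 2.2 applies at $t_0$ and $t_1$, and gives $V(t_0)=O(U)$ and $V(t_1)=O(Ue^{-\Delta})$. The function $V$ is a positive combination of exponentials with rates at least $c$, so it is log-convex. Therefore

$$u(t_0+s)=\begin{cases}O(Ue^{-s}),&0\le s\le\Delta,\\ O(Ue^{-\Delta}e^{-r_0(s-\Delta)}),&s\ge\Delta.\end{cases}$$

Use $\mathbf E|\hat u-u|\le\sqrt{u/N}$ in the first range and $\mathbf E|\hat u-u|\le2u$ in the second. With (2), this yields

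$$\mathbf E|X-\mathbf EX|=O\Big(\Delta\sqrt{Ue^\Delta/N}\Big)+O(U)\int_0^\infty e^{-(r_0-1/2)s}\,ds=O(U).$$

By (1) and (2),

$$\mathbf EX=\sum_{|P|\ge2}(-1)^{|P|}(|P|-1)!\,e^{-t_0w(P)}\frac{\psi(w(P))}{w(P)^2}.$$

By condition 2, the terms with $w(P)\ge b$ have total absolute value at most $4(V(t_0)+e^\Delta V(t_1))=O(U)$. If $c\ge1$, there are no other terms. If $c\le r$, the other terms are nonnegative, and by condition 3 the minimum cut alone contributes $n^{\Omega(1)}U$. In both cases, Markov's inequality shows that Step 3 is correct with probability $1-o(1)$. ∎

**3.2 Choosing the Filter.** We want a function that stays small on $[1,\infty)$ but grows quickly to the left of $1$. For $M>0$, let

$$\psi_M(\alpha)=\cosh(M\theta),\qquad\text{where }\theta=\arccos(2\alpha-1).$$

Since $\cosh$ is even, $\psi_M$ is analytic for $\operatorname{Re}\alpha>0$. When $\operatorname{Re}\alpha\ge1/2$ we have $|\operatorname{Re}\theta|\le\pi/2$, with equality on the boundary line. So $\psi_M$ is bounded on this half-plane, and

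$$\sinh(M\pi/2)\le|\psi_M(\alpha)|\le\cosh(M\pi/2)\qquad(\operatorname{Re}\alpha=1/2).\tag{3}$$

For real $\alpha\ge1$, the angle $\theta$ is imaginary, so $|\psi_M(\alpha)|\le1$.

THEOREM 3.1. *For $\epsilon>4$, there is a $\cos^2(\pi/\epsilon)$-test using $\tilde O(n^\epsilon)$ samples of $\tau_1$. Hence $\rho_1(\epsilon)\le\sec(\pi/\epsilon)$.*

*Proof.* Take $r=\cos^2(\pi/\epsilon)$, $r_0=2/3$, $b=1$, $x=2+5/\epsilon$ and $\psi=\psi_{\Delta/\pi}$. Conditions 1 and 2 follow from the remarks above. For $r_0\le\alpha\le r$ we have $\theta\ge2\pi/\epsilon$, so

$$\psi(\alpha)\ge\tfrac12e^{2\Delta/\epsilon}=\tfrac12n^{2-10/\epsilon^2}.$$

Also $(1-\alpha)x\ge2\sin^2(\pi/\epsilon)\ge16/\epsilon^2$. Thus

$$e^{-\alpha t_0}\psi(\alpha)/U=n^{(1-\alpha)x-2}\psi(\alpha)\ge\tfrac12n^{6/\epsilon^2},$$

which is condition 3. ∎

COROLLARY 3.1. *For a fixed integer $d\ge2$, $\tilde O(n^{\pi\sqrt d})$ samples of $\tau_1$ decide with high probability whether an unweighted graph is $d$-edge-connected.*

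*Proof.* Rescale time by $d$, and note that $\cos^2(1/\sqrt d)\ge1-1/d$. ∎

The earlier test needs about $n^{2d-2}$ samples for this task.

Theorem 3.1 beats Karger's ratio for $\epsilon>6$. A different filter shows that some improvement is possible as soon as $\epsilon>2$.

THEOREM 3.2. *For every $\epsilon>2$, $\rho_1(\epsilon)<\sqrt{1+2/\epsilon}$.*

*Proof.* Choose $x$ and $r_0$ as in Section 3.1, and choose $c_0<r_1<b<\min(1,3c_0/2)$. The disk $|z|\le e^{1/2}$ and the intervals $[e^{r_0},e^{r_1}]$ and $[e^b,e^2]$ are disjoint, and their union has connected complement. By Runge's theorem, some polynomial $Q$ is within $1$ of $4$ on the first interval, and within $1$ of $0$ on the other two sets. By symmetry we may take its coefficients real.

Choose a constant $d\ge\deg Q$ with $|Q(e^\alpha)|\le e^{d(\alpha-1)}$ for $\alpha\ge2$. Let $j$ be the largest even integer at most $\Delta/d$, and put

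$$\psi(\alpha)=e^{\Delta(1-\alpha)}Q(e^\alpha)^j .$$

This function is bounded on the half-plane because $j\deg Q\le\Delta$. It satisfies conditions 1 and 2 by the choice of $Q$ and $d$. For $r_0\le\alpha\le r_1$,

$$e^{-\alpha t_0}\psi(\alpha)/U\ge n^{(1-\alpha)(2+\epsilon)-2}e^j=\Omega\big(n^{(c_0-\alpha)(2+\epsilon)+(2+\epsilon-x)/d}\big).$$

So condition 3 holds for some constant $r>c_0$. Apply Lemmas 3.1 and 2.3. ∎

## 4 Hiding a Small Cut

We now turn to lower bounds. We will build two graphs, with minimum cuts $1$ and $r$, whose thresholds are nearly indistinguishable. Both consist of cycles and single edges glued at a common vertex. Gluing takes the minimum of the minimum cuts and the coordinatewise maximum of the threshold vectors.

Throughout Sections 4 and 5, $k=o(\log n)$. For constant $x>0$ this implies $\sum_{i\le k}(xL)^i/i!=n^{o(1)}$. In particular, a Poisson variable of mean $xL$ is less than $k$ with probability $n^{-x+o(1)}$.

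**4.1 An Algebra of Thresholds.** Fix $\epsilon$ and a small constant $\gamma>0$. Put

$$T=(2-\gamma)L,\qquad m=\lfloor n^{1-\gamma}\rfloor .$$

A long cycle will conceal everything that happens before time $T$. We therefore study the law $F_H$ of the truncated vector $(\max(\tau_j,T))_{j\le k}$ of a graph $H$. Write $\mathbf o=(T,\dots,T)$.

Define the product of two complex measures on $[T,\infty)^k$ to be the image of their product measure under coordinatewise maximum. With the total variation norm $\|\cdot\|$, this gives a commutative Banach algebra. Its unit $1$ is the point mass at $\mathbf o$, and gluing graphs multiplies their laws. Logarithms of elements near $1$ are defined by the usual series. We call a measure *negligible* if its norm is $O(n^{-\epsilon-1})$.

For a probability law $Y$, let $\|\mu\|_Y$ be the $L^2(Y)$ norm of the density $d\mu/dY$. Then $\|\mu\|\le\|\mu\|_Y$. By Jensen's inequality, $\|\mu\|_Y$ does not increase if we apply the same map to $\mu$ and $Y$, or multiply both by the same probability law.

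A single edge of weight $\alpha$ has law $\Pi_\alpha=1+\xi_\alpha$, where

$$\xi_\alpha=\alpha^k\int_{\substack{0<s_1<\dots<s_k\\ s_k>T}}e^{-\alpha s_k}\,(\delta_{\max(s,T)}-1)\,ds\tag{4}$$

and $\delta_y$ is the point mass at $y$. This formula extends $\xi_\alpha$ analytically to $\operatorname{Re}\alpha>0$.

**4.2 Decoys.** A *decoy* is a cycle of $m$ edges of weight $1/2$. Let $W$ be its law. A decoy has minimum cut $1$, but it produces late thresholds on the order of $m^2$ times as often as an edge of weight $1$.

LEMMA 4.1. *We have $W(\mathbf o)\ge1-n^{-\gamma+o(1)}$. For constants $0<a\le1/2$ and $x\ge2$, and any $\alpha$ with real part $a$, we can write $\alpha^{-k}\xi_\alpha=\mu+\mu'$ with*

$$\|\mu\|_W^2\le m^{-2}n^{(1-2a)x+o(1)},\qquad\|\mu'\|\le n^{-ax+o(1)}.$$

*These bounds are uniform in the imaginary part of $\alpha$.*

*Proof.* Call a cycle edge *weak* if it has fewer than $k$ arrivals by time $T$. This has probability $p=n^{-1+\gamma/2+o(1)}$, so $mp=n^{-\gamma/2+o(1)}$. The truncated vector is $\mathbf o$ unless two edges are weak, which proves the first claim.

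Consider the event that two given edges together have fewer than $k$ arrivals by time $T$, and no other edge is weak. The truncated vector is then that of their combined process, which has rate $1$. These events are disjoint for different pairs. Hence, away from $\mathbf o$,

$$W\ge\tbinom m2(1-p)^{m-2}\,\Pi_1\ge(m^2/3)\,\Pi_1 .$$

Split the integral in (4) at $s_k=xL$, and let $\mu$ be the early part. The bound on the late part $\mu'$ follows from the Poisson estimate above. Away from $\mathbf o$, the measure $\mu$ has density $e^{(1-\alpha)s_k}\mathbf 1[s_k\le xL]$ with respect to $\Pi_1$. This region therefore contributes at most

$$\frac3{m^2}\int_T^{xL}e^{(1-2a)s}\frac{s^{k-1}}{(k-1)!}\,ds\le m^{-2}n^{(1-2a)x+o(1)}$$

to $\|\mu\|_W^2$. Since $\mu$ has total mass zero and $W(\mathbf o)\ge1/2$, the Cauchy–Schwarz inequality shows that $\mathbf o$ contributes at most twice as much. ∎

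Let $J$ be a large constant depending on $\epsilon$ and $\gamma$. We use $D=J+\lceil2(\epsilon+1)/\gamma\rceil$ decoys, whose combined law is $Z=W^D$.

DEFINITION 4.1. *A measure $\nu$ is $s$-hidden if $\nu Z$ is the sum of a negligible measure and a measure $\zeta$ with $\|\zeta\|_Z\le s$.*

LEMMA 4.2. *If $\|\mu\|_W\le s\le1$ and $1\le j\le J$, then $\mu^j$ is $O(s)$-hidden.*

*Proof.* The measure $\mu^jZ$ is the image of $\mu^{\otimes j}\otimes W^{\otimes D}$ under the maximum of $j+D$ vectors. By Lemma 4.1 and the choice of $D$, the part where fewer than $j$ of the last $D$ vectors equal $\mathbf o$ is negligible.

On the remaining part, move the first $j$ vectors into the first $j$ decoy positions holding $\mathbf o$. This preserves the maximum and gives a measure on $D$-tuples. Its absolute value is bounded by a sum of $\binom Dj$ product measures, each having $|\mu|$ in $j$ positions and $W$ elsewhere. So its norm relative to $W^{\otimes D}$ is at most $\binom Djs^j$. Taking the maximum does not increase this norm. ∎

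LEMMA 4.3. *Let $H$ and $H'$ have $o(n)$ vertices, where $H$ has no cut of value below $1$ and $H'$ has minimum cut $r<1$. Suppose that $F_{H'}=F_H(1+\nu)+\nu'$, where $\nu$ is $s$-hidden and $s^2+\|\nu'\|\le n^{-\epsilon-\Omega(1)}$. Then no $r$-test uses $\tilde O(n^\epsilon)$ trials.*

*Proof.* Glue the $D$ decoys to each graph. Let $q$ and $q'$ be the densities of $F_HZ$ and $F_{H'}Z$ with respect to a common measure. The hypothesis gives $q'=q(1+h)+h'$, where $\int qh^2\le s^2$ and $\int|h'|\le n^{-\epsilon-\Omega(1)}$. We may take $h$ and $h'$ real. Comparing both densities with $q\max(1+h,0)$ shows that

$$(\sqrt{q'}-\sqrt q)^2\le2qh^2+2|h'|.$$

Thus the squared Hellinger distance is at most $n^{-\epsilon-\Omega(1)}$. It is subadditive over independent trials, so the laws of $\tilde O(n^\epsilon)$ truncated vectors have total variation distance $o(1)$.

Finally, glue to each graph a cycle of $\lfloor n/2\rfloor$ edges of weight $1/2$. This cycle is connected by time $T$ with probability $\exp(-\Omega(n^{\gamma/2}))$. Except on that event, the observed vector is the maximum of the cycle's thresholds and the truncated vector. So the observations from the two graphs also have distance $o(1)$. Their minimum cuts are $1$ and $r$. ∎

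THEOREM 4.1. *If $k=o(\log n)$ and $\epsilon<2$, then $\rho_k(\epsilon)=\sqrt{1+2/\epsilon}$.*

*Proof.* Take $\epsilon/(2+\epsilon)<r<1/2$, so that $2r/(1-r)>\epsilon$. Let $H$ be a single vertex and $H'$ an edge of weight $r$. Lemma 4.1 with $x=2/(1-r)$ gives $F_{H'}=1+r^k\mu+r^k\mu'$, where

$$\|\mu\|_W^2+\|\mu'\|\le n^{-2r/(1-r)+2\gamma+o(1)}.$$

For small $\gamma$, Lemmas 4.2 and 4.3 rule out an $r$-test. Apply Lemma 2.3 and let $r$ decrease to $\epsilon/(2+\epsilon)$. ∎

## 5 Imitating a Small Cut

With more than $n^2$ trials, decoys alone no longer give good bounds. We will also imitate the light edge, using cycles whose cuts all have value at least $1$.

We do this in three steps. First we express $\log\Pi_r$ as a signed combination of the logarithms for heavier edges, with coefficients as large as nearly $n^2$. Next we replace these edges by cycles, which makes the coefficients small. Finally we round the coefficients, and put the positive terms in one graph and the negative terms in the other.

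Fix $\Phi>4$, and let $r=\cos^2(\pi/\Phi)$ and $B=\epsilon+3$.

**5.1 Using Heavier Edges.** We interpolate at the zeros of the filter from Section 3.2.

LEMMA 5.1. *There are $O(L)$ points $\alpha_l\in[1,B]$ and real numbers $a_l$, with $\sum|a_l|=O(n^{2-3\gamma})$, such that up to a negligible error*

$$\log\Pi_r=\sum_la_l\log\Pi_{\alpha_l}+R.$$

*Here $R$ is $s$-hidden and $\|R\|\le s$, for $s=n^{1-\Phi/2+\gamma\Phi}$.*

*Proof.* Let $\psi=\psi_M$ with $M=(2-3\gamma)\Phi L/(2\pi)$. Then $\psi(r)\le n^{2-3\gamma}$. The zeros of $\psi$ are

$$\alpha_l=\cosh^2\frac{(2l+1)\pi}{4M}\quad(l\ge0),\qquad\text{with}\quad|\psi'(\alpha_l)|=\frac M{\sqrt{\alpha_l(\alpha_l-1)}}.$$

Let $f(\alpha)=\sum_{j=1}^J(-1)^{j-1}\xi_\alpha^j/j$ be the truncated series for $\log\Pi_\alpha$. Apply the residue theorem on $\operatorname{Re}\alpha\ge1/2$ to

$$f(\alpha)\Big(\frac r\alpha\Big)^{Jk+2}\frac{\psi(r)}{(\alpha-r)\psi(\alpha)}.\tag{5}$$

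We may close the contour along the half-ellipses $|\operatorname{Im}\theta|=l\pi/M$, because there $|\psi|\ge1$ and (5) decays like $|\alpha|^{-3}$. We obtain $f(r)=\sum_la_lf(\alpha_l)+R$, where $R$ is, up to sign, $1/(2\pi i)$ times the integral of (5) along $\operatorname{Re}\alpha=1/2$. The coefficients are real and satisfy $|a_l|=O(\psi(r)/(M\alpha_l^2))$. Since $\sum\alpha_l^{-2}=O(M)$, we get $\sum|a_l|=O(n^{2-3\gamma})$.

For real $\alpha\ge r$ we have $\|\xi_\alpha\|\le n^{-1/2}$. So for large $J$, replacing $f$ by $\log\Pi$ at $r$ and at all the $\alpha_l$ causes a negligible error. For $\alpha\ge B$ we have $\|\xi_\alpha\|\le n^{-B}$, so the terms with $\alpha_l>B$ are negligible in total. Only $O(M)=O(L)$ terms remain.

It remains to bound $R$. On the line of integration, apply Lemma 4.1 with $a=1/2$ and $x=3(\epsilon+1)$, and then Lemma 4.2. For $1\le j\le J$, the measure $(\alpha^{-k}\xi_\alpha)^j$ is $(n^{o(1)}/m)$-hidden and has norm at most $n^{o(1)}/m$. By (3), its scalar coefficient in (5) has absolute value at most

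$$|\alpha|^{-2}\,n^{(2-3\gamma)(1-\Phi/4)+o(1)}.$$

The exponent of $n$ here is negative, so negligible errors remain negligible after integration. Integrating gives both claims about $R$. ∎

**5.2 Replacing Edges by Cycles.** Let $F(z,\alpha)$ be the law of a cycle with $z$ edges of weight $\alpha/2$. Its minimum cut is $\alpha$, and $F(2,\alpha)=\Pi_\alpha$. To first order, such a cycle acts like $\binom z2$ edges of weight $\alpha$. We cancel the higher orders by combining cycles of several lengths.

LEMMA 5.2. *There are real numbers $\lambda_1,\dots,\lambda_J=O(m^{-2})$ such that, for all $\alpha\in[1,B]$,*

$$\Big\|\log\Pi_\alpha-\sum_{i=1}^J\lambda_i\log F(im,\alpha)\Big\|=O(n^{-\gamma J/4}).$$

*Moreover, each derivative of $\log F(im,\alpha)$ in $\alpha$, of fixed order, has norm $O(1)$ on $[1,B]$.*

*Proof.* The truncated vector of a cycle depends only on the first $k$ arrivals on each weak edge. On the event that an edge is weak, these arrivals have density $(\alpha/2)^ke^{-\alpha s_k/2}$ on the region of integration in (4). Let $p$ be the total mass of this density. Summing over the set of weak edges gives

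$$F(z,\alpha)=1+\sum_{j\ge2}\binom zj(1-p)^{z-j}\,\omega_j(\alpha).\tag{6}$$

Here $\omega_j$ is the integral of $\delta_y-1$ against $j$ copies of the density, where $y$ is the truncated vector of the cycle formed by those $j$ edges.

Now allow complex $z$ with $|z|\le m'=n^{1-3\gamma/4}$, and complex $\alpha$ within distance $\gamma/8$ of $[1,B]$. The absolute value of the density has integral $\bar p\le n^{-1+5\gamma/8+o(1)}$, so $m'\bar p=o(1)$. Furthermore,

$$\|\omega_j\|\le2\bar p^{\,j},\qquad\Big|\binom zj\Big|\le(m')^j,\qquad|(1-p)^{z-j}|\le2^{j+1}.$$

So (6) defines an analytic function with $\|F-1\|=o(1)$. Its logarithm is analytic and has norm at most $1$. Cauchy's estimates give the claim about derivatives.

The logarithm vanishes at $z=0$ and $z=1$. Thus $h(z)=\log F(z,\alpha)/(z(z-1))$ is analytic and has norm $O(1)$ on the disk. Interpolate $h$ at $m,2m,\dots,Jm$ and evaluate at $z=2$. The Lagrange coefficients are $O(1)$ and do not depend on $\alpha$. By Hermite's remainder formula on $|z|=m'$, the error is $O((m/m')^J)$. Since $\log\Pi_\alpha=2h(2)$, the lemma follows. ∎

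**5.3 Rounding.** A graph cannot contain a fraction of a cycle. We obtain the same effect from pairs of cycles with slightly different weights, using a classical fact about the Markov moment problem [KN77].

LEMMA 5.3. *Let $f(\alpha)=\log F(im,\alpha)$ with $1\le i\le J$. For $\alpha\in[1,B]$ and real $|\sigma|<1$, the measure $\sigma f(\alpha)$ is a sum of $O(n^{\gamma/2})$ terms $\pm f(\beta)$ with $\beta\in[1,B]$, up to an error of norm $O(n^{-\gamma J/2}+n^{2-B})$.*

*Proof.* We may assume $0<\sigma<1$. Minimize $\int_0^1(\max(Q,0)-\sigma Q)$ over monic real polynomials $Q$ of degree $J$. A minimizer exists because the integrand is at least $\min(\sigma,1-\sigma)|Q|$. For this minimizer, $S=\{y\in[0,1]:Q(y)>0\}$ is a union of at most $J$ intervals. Differentiating in the coefficients of $Q$ gives

$$\int_Sy^j\,dy=\sigma\int_0^1y^j\,dy\qquad(0\le j<J).$$

Divide $[\alpha,B]$ into $\lceil n^{\gamma/2}\rceil$ equal pieces, and place a scaled copy of $S$ in each. Call their union $S'$. By Lemma 5.2, on each piece $f'$ is within $O(n^{-\gamma J/2})$ of a polynomial of degree less than $J$. Hence

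$$\sigma f(\alpha)=\sigma f(B)-\int_{S'}f'+O(n^{-\gamma J/2}).$$

The integral is a signed sum of values of $f$ at the endpoints of the intervals of $S'$. A union bound over pairs of edges gives $\|f(B)\|=O(n^{2-B})$. ∎

THEOREM 5.1. *If $k=o(\log n)$ and $\epsilon\ge2$, then $\rho_k(\epsilon)\ge\sec(\pi/(\epsilon+2))$. In particular, $\rho_k(2)=\sqrt2$.*

*Proof.* Take $\Phi>\epsilon+2$. Choose $\gamma$ so small that the quantity $s$ of Lemma 5.1 satisfies $s^2\le n^{-\epsilon-\Omega(1)}$, and then take $J$ large.

Substitute Lemma 5.2 into Lemma 5.1. This gives $O(L)$ terms, with coefficients $a_l\lambda_i=O(n^{-\gamma})$. Round each term by Lemma 5.3. Glue the cycles with positive sign into a graph $H^+$, and those with negative sign into $H^-$. These graphs have $O(Ln^{\gamma/2}m)=o(n)$ vertices and no cut of value below $1$. They satisfy

$$\Pi_rF_{H^-}=F_{H^+}\exp(R+R'),\qquad\|R'\|=O(Ln^{-\epsilon-1}).$$

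The right side differs from $F_{H^+}(1+R)$ by a measure of norm $O(s^2+\|R'\|)$. Apply Lemma 4.3 with $H=H^+$, and with $H'$ obtained by gluing an edge of weight $r$ to $H^-$. By Lemma 2.3, $\rho_k(\epsilon)\ge r^{-1/2}=\sec(\pi/\Phi)$. Now let $\Phi$ decrease to $\epsilon+2$. ∎

## 6 Higher Thresholds

The restriction $k=o(\log n)$ in Theorem 4.1 cannot be relaxed. The following argument adapts the proof of Karger's sampling theorem [Kar94, Theorem 2.1].

THEOREM 6.1. *If $k\ge\kappa\ln n$ for a constant $\kappa>0$, then $\rho_k(\epsilon)<\sqrt{1+2/\epsilon}$ for every $\epsilon>0$.*

*Proof.* We use only $\tau_j$ with $j=\lceil\kappa L\rceil$. For $y\ge\kappa$, let $I(y)=y-\kappa-\kappa\ln(y/\kappa)$. This function increases from $0$ to infinity. Choose $\kappa<y<x$ with $I(y)<\epsilon$ and $I(x)>\epsilon+2$.

By the Chernoff bound, a cut of weight $w$ has fewer than $j$ arrivals by time $xL$ with probability at most $(x/\kappa)^{\kappa L}e^{-(x-\kappa)Lw}$. Suppose $c\ge1$. Since $x-\kappa>2$, Lemmas 2.1 and 2.2 give

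$$\Pr[\tau_j>xL]\le(x/\kappa)^{\kappa L}\,V((x-\kappa)L)=O(n^{2-I(x)}).$$

If instead $c\le y/x$, the minimum cut alone gives

$$\Pr[\tau_j>xL]\ge\Pr[\mathrm{Poisson}(yL)=j-1]=n^{-I(y)+o(1)}.$$

So rejecting when any of $n^\epsilon$ trials has $\tau_j>xL$ is a $(y/x)$-test. Passing to the limit, $\rho_k(\epsilon)\le\sqrt{x/y}$, where now $I(y)=\epsilon$ and $I(x)=\epsilon+2$. The derivative of $I(y)/y$ is $\kappa\ln(y/\kappa)/y^2$, which is positive for $y>\kappa$. Hence $x/y<I(x)/I(y)=1+2/\epsilon$. ∎

## 7 Conclusion

With up to $n^2$ trials, a single order statistic of the connectivity threshold gives the best worst-case ratio, and a sublogarithmic number of further thresholds does not help. With more trials, the shape of the distribution matters, and the optimal error falls quadratically in $\epsilon$. The same function $\psi_M$ supplies the estimator and, through its zeros, the graphs that show it to be nearly optimal.

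We have not found the exact ratio for $\epsilon>2$, nor decided whether $\rho_2(\epsilon)=\rho_1(\epsilon)$ in that range. It would also be interesting to determine the ratio for $k=\Theta(\log n)$, and for simple unweighted graphs, where our rounding of edge weights is unavailable.

## References

[Ald16] D. Aldous. Weak concentration for first passage percolation times, graph coverage times, and general increasing set-valued processes. *ALEA* 13, 2016.

[BGMP20] A. Bishnu, A. Ghosh, G. Mishra, and M. Paraashar. Query complexity of global minimum cut. arXiv:2007.09202, 2020.

[GK13] M. Ghaffari and F. Kuhn. Distributed minimum cut approximation. *DISC*, 2013.

[HLRW24] M. Henzinger, J. Li, S. Rao, and D. Wang. Deterministic near-linear time minimum cut in weighted graphs. *SODA*, 2024.

[Kar94] D. R. Karger. Using randomized sparsification to approximate minimum cuts. *SODA*, 1994.

[Kar99] D. R. Karger. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM J. Comput.* 29, 1999.

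[Kar00] D. R. Karger. Minimum cuts in near-linear time. *J. ACM* 47, 2000.

[Kar20] D. R. Karger. A phase transition and a quadratic time unbiased estimator for network reliability. *STOC*, 2020.

[KN77] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems.* AMS, 1977.

[KW92] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13, 1992.

[LP72] M. V. Lomonosov and V. P. Polesskii. Lower bound of network reliability. *Problems of Information Transmission* 8, 1972.

[MS13] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[PSW17] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[RSW18] A. Rubinstein, T. Schramm, and S. M. Weinberg. Computing exact minimum cuts without knowing the graph. *ITCS*, 2018.

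[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
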